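# A Short Proof of the Ridge Error Bounds in Rotationally Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2024) stated upper and lower bounds on the out-sample and in-sample errors of ridge regression, in two regimes of tail effective rank, when the signal lies mostly in a few directions of large variance. We treat all of these bounds by one short argument, which applies the triangle inequality to a two-term decomposition of the identity matrix. The required probability bounds are proved from textbook facts. Their Theorems 1, 2 and 4 follow at full strength, and the two in-sample theorems are sharpened. Their Theorem 3 is false as stated for the min-norm interpolator. We give a counterexample, and prove that theorem whenever the penalty is not too small or the tail covariates satisfy a small-ball condition.

**Key words and phrases.** Benign overfitting; Effective rank; Prediction error; Ridge estimation; Small-ball condition.

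## 1 Introduction

Ridge regression with more covariates than observations is a standard test case for understanding why lightly penalized fits can predict well. Consider i.i.d. observations from
$$y_i=x_i^T\theta^*+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The noise $\epsilon_i$ is independent of $x_i$ and has mean zero and variance $\sigma^2$. The vector $x_i\in\mathbb R^p$ is centered. After a rotation, its covariance is $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. The whitened vector $z_i=\Sigma^{-1/2}x_i$ has sub-gaussian norm $\sigma_x$, so that $E\exp\{(u^Tz_i)^2/\sigma_x^2\}\le2$ for every unit vector $u$. Its components may be dependent.

With design matrix $X$ and response vector $Y$, the ridge estimator is
$$\hat\theta=X^T(XX^T+n\tau I)^{-1}Y, \tag{2}$$
understood as a limit at $\tau=0$. Write $\|b\|_M^2=b^TMb$. The out-sample error is $\mathrm{MSE}_{\rm out}=B_{\rm out}+V_{\rm out}$, where
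$$B_{\rm out}=\|E(\hat\theta\mid X)-\theta^*\|_\Sigma^2,\qquad V_{\rm out}=E\big\{\|\hat\theta-E(\hat\theta\mid X)\|_\Sigma^2\mid X\big\}.$$
Replacing $\Sigma$ by $X^TX/n$ defines the in-sample error $\mathrm{MSE}_{\rm in}=B_{\rm in}+V_{\rm in}$.

Liang and Tan (2024), hereafter LT, call the model rotationally sparse if the first $d$ coordinates carry nearly all of the signal. Their main results are four theorems, one for each error in each of two regimes of the tail effective rank (TER).

**Our work.** Split $K=XX^T/n+\tau I$ into a spiked part $U\Lambda U^T$ of rank $d$ and a remainder $G$. With $H=\Lambda U^TK^{-1}$, this splitting reads
$$UH+GK^{-1}=I. \tag{3}$$
Applied to the mean response, (3) bounds both biases from both sides. Its operator norm bounds both variances from above. Its transpose bounds the out-sample variance from below. None of this depends on the regime, so the argument is carried out only once. Table 1 records the outcome.

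*Table 1: Summary of results.*

| Statement in LT | What is proved here |
|---|---|
| Theorem 1 (out-sample, small or moderate TER) | The full statement |
| Theorem 2 (in-sample, small or moderate TER) | The full statement, sharpened so that the upper and lower bounds match |
| Theorem 3 (out-sample, large TER) | A counterexample at $\tau=0$; the statement for $n\tau\ge\frac14\sum_{j>d}\lambda_j$, and for all $\tau$ under a small-ball condition |
| Theorem 4 (in-sample, large TER) | The full statement, with a larger lower bound on the bias |

**Related works.** The role of the TER was identified by Bartlett et al. (2020). The separate treatment of spiked and tail coordinates through the matrix $G$ is due to Tsigler and Bartlett (2023), as is the form of the out-sample upper bounds. Barzilai and Shamir (2023) extended those bounds to kernels. The ratio $\rho/g$ in Section 5 is a version of their concentration coefficient.

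Lecué and Shang (2022) gave a geometric analysis of the interpolator, including a matching lower bound on the expected risk for Gaussian designs. Lecué, Li and Shang (2025) developed that approach into two-sided out-sample bounds for spectral methods. Cheng and Montanari (2024) obtained sharp approximations under independent components or convex concentration. Mourtada and Rosasco (2022) gave an elementary upper bound on the expected risk under explicit regularization. For the four theorems considered here, the only earlier argument we know is that of LT.

## 2 Assumptions and notation

Fix $1\le d<p$. Let $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_d)$ and $\Gamma=\mathrm{Diag}(\lambda_{d+1},\dots,\lambda_p)$. The TER is $r_d(\Sigma)=\mathrm{Tr}(\Gamma)/\lambda_{d+1}$, and similarly $r_d(\Sigma^2)=\mathrm{Tr}(\Gamma^2)/\lambda_{d+1}^2$. We abbreviate
$$s=\lambda_{d+1}\frac{r_d(\Sigma)}n,\qquad q=\lambda_{d+1}^2\frac{r_d(\Sigma^2)}n,\qquad \beta=\|\theta^*_{1:d}\|_{\Lambda^{-1}},\qquad t=\|\theta^*_{(d+1):p}\|_\Gamma .$$
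Thus $\mathrm{Tr}(\Gamma)=ns$, $\mathrm{Tr}(\Gamma^2)=nq$ and $q\le\lambda_{d+1}s$. Jensen's inequality gives $\sigma_x\ge1$.

The assumptions below are those of LT. As in that paper, $C_0$ is a sufficiently large absolute constant.

**Assumption 1** (Low dimension of spiked part). $C_0\sigma_x^2\sqrt{d/n}<1/2$.

**Assumption 2** (Small or moderate TER). $r_d(\Sigma)\le C_1n$ for a constant $C_1$.

**Assumption 3** (Large TER). $C_0\sigma_x^2\{4n^2/r_d(\Sigma)^2+2n/r_d(\Sigma)\}^{1/2}\le1/2$. In particular, $r_d(\Sigma)\ge8C_0^2\sigma_x^4n$.

**Assumption 4** (Rotational sparsity).

(i) For some $\delta_1\in(0,1)$, $\ t^2\le\dfrac{\delta_1}{4(1+\sigma_x^2)}\lambda_{d+1}^2\beta^2$.

(ii) For some $\delta_2\in(0,1)$, $\ t^2\le\dfrac{\delta_2}{4(1+\sigma_x^2)}\Big(\dfrac1{\lambda_d}+\dfrac4s\Big)^{-2}\beta^2$.

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\mu_j(\cdot)$ the $j$th largest eigenvalue, and $\preceq$ the positive semi-definite order. The relations $\lesssim,\gtrsim,\asymp$ are non-asymptotic. Their constants depend only on $(\sigma_x,C_1,A_0)$ in Theorems 1–2, on $(\sigma_x,A_0)$ in Theorems 3–4, and on $\sigma_x$ in Propositions 1–2.

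## 3 Main results

Each theorem holds, simultaneously for all $\tau$ in the stated ranges, on an event $\Omega$ with
$$P(\Omega)\ge1-\exp\{-n/(C_0^2\sigma_x^4)\}. \tag{4}$$
The failure probability in each theorem of LT includes the term $2\exp\{-\nu^2n/(C_0^2\sigma_x^4)\}$ with $\nu<1/2$, so (4) implies their probability bounds. We bound $B$ and $V$ separately, and the bounds on the MSE follow by addition.

### 3.1 Regime I: Small or moderate TER

**Theorem 1** (Out-sample error). *Suppose that Assumptions 1, 2 and 4(i) hold, $A_0\ge1$, and $(1+A_0)^2<4/\delta_1$. On $\Omega$:*

*(i) If $0\le\tau\le\lambda_{d+1}/A_0$, then $V_{\rm out}\gtrsim\sigma^2\{d/n+r_d(\Sigma^2)/n\}$.*

*(ii) If $\lambda_{d+1}/A_0\le\tau\le A_0\lambda_d$, then*
$$B_{\rm out}\asymp\beta^2\tau^2,\qquad V_{\rm out}\asymp\sigma^2\Big(\frac dn+\frac q{\tau^2}\Big).$$

*(iii) If $\tau\ge A_0\lambda_d$, then $B_{\rm out}\gtrsim\beta^2\lambda_d^2$.*

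**Theorem 2** (In-sample error). *Under the conditions of Theorem 1, on $\Omega$:*

*(i) If $0\le\tau\le\lambda_{d+1}/A_0$, then $V_{\rm in}\gtrsim\sigma^2\{d/n+r_d(\Sigma)^2/n^2\}$.*

*(ii) If $\lambda_{d+1}/A_0\le\tau\le A_0\lambda_d$, then*
$$B_{\rm in}\asymp\beta^2\tau^2,\qquad V_{\rm in}\asymp\sigma^2\Big(\frac dn+\frac{q+s^2}{\tau^2}\Big).$$

*(iii) If $\tau\ge A_0\lambda_d$, then $B_{\rm in}\gtrsim\beta^2\lambda_d^2$ and $V_{\rm in}\gtrsim\sigma^2s^2/\tau^2$.*

**Remark 1.** In LT, the lower bounds on $B_{\rm in}$ carry a factor $\kappa_1(\tau)\in[0,1]$, which may vanish. Also, in place of $q+s^2$, they have $s^2$ in the lower bound and $\lambda_{d+1}s$ in the upper bound. Since $s^2\le q+s^2\le(1+C_1)\lambda_{d+1}s$, Theorem 2 contains their statement and closes both gaps.

### 3.2 Regime II: Large TER

Define the small-ball event
$$\mathcal E=\Big\{\sum_{j>d}x_{ij}^2\ge\frac12\sum_{j>d}\lambda_j\ \text{ for all }i\le n\Big\}. \tag{5}$$

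**Theorem 3** (Out-sample error). *Suppose that Assumptions 1, 3 and 4(ii) hold and $A_0>0$. The following hold on $\Omega$ for $\tau\ge s/4$, and on $\Omega\cap\mathcal E$ for all $\tau\ge0$.*

*(i) If $\tau+s\le A_0\lambda_d$, then*
$$B_{\rm out}\asymp\beta^2(\tau+s)^2,\qquad V_{\rm out}\asymp\sigma^2\Big(\frac dn+\frac q{(\tau+s)^2}\Big).$$

*(ii) If $\tau+s\ge A_0\lambda_d$, then $B_{\rm out}\gtrsim\beta^2\lambda_d^2$.*

*The lower bound on $V_{\rm out}$ requires neither $\tau\ge s/4$ nor $\mathcal E$.*

**Remark 2.** LT state this result for all $\tau\ge0$ without $\mathcal E$. Their failure probability includes a term $2n\exp\{-\nu\sqrt{r_d(\Sigma)}/(C_0\sigma_x^2)\}$, which is meant to bound the probability of an event containing $\mathcal E^c$. For every design where that bound is valid, Theorem 3 gives their statement with their probability. Section 4.2 shows that their statement fails for general sub-gaussian designs.

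The in-sample result needs no such correction.

**Theorem 4** (In-sample error). *Suppose that Assumptions 1, 3 and 4(ii) hold and $A_0>0$. Let $\kappa(\tau)=\tau^2/(\tau+s)^2$. On $\Omega$, for all $\tau\ge0$:*

*(i) If $\tau+s\le A_0\lambda_d$, then*
$$\kappa(\tau)\beta^2(\tau+s)^2\lesssim B_{\rm in}\lesssim\beta^2(\tau+s)^2,\qquad V_{\rm in}\asymp\sigma^2\Big(\frac dn+\frac{s^2}{(\tau+s)^2}\Big).$$

*(ii) If $\tau+s\ge A_0\lambda_d$, then $B_{\rm in}\gtrsim\kappa(\tau)\beta^2\lambda_d^2$ and $V_{\rm in}\gtrsim\sigma^2s^2/(\tau+s)^2$.*

**Remark 3.** The corresponding factor in LT satisfies
$$\kappa_2(\tau)\le\max\Big\{1-\frac{16s}{\tau+s},\,0\Big\}\le\Big(1-\frac s{\tau+s}\Big)^2=\kappa(\tau).$$
Hence Theorem 4 contains their statement.

## 4 Connection and comparison with existing results

### 4.1 Comparison with the proof of Liang and Tan

LT obtain their theorems from twelve propositions. Following Tsigler and Bartlett (2023), they solve for the spiked coefficients through Woodbury-type identities for $(\Lambda^{-1}+U^TG^{-1}U)^{-1}$. We use the normal equations (3) without solving them, and this matrix never appears. Three further parts of their proof are shortened.

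- For the lower bound on $V_{\rm out}$, LT use Ruhe's trace inequality, eigenvalue interlacing, a case distinction on $r_d(\Sigma^2)/d$, and monotonicity in $\tau$. The single inequality (17) replaces these steps.
- For the lower bound on $B_{\rm in}$, LT control an interaction term between the spiked and tail parts (their Lemmas S5, S8 and S9). We write $B_{\rm in}=\tau^2\|\alpha\|^2$ for a dual vector $\alpha$, so no interaction term arises.
- The two regimes enter only through substitutions in Proposition 1.

Two of our estimates stay close to theirs. The lower bound on $B_{\rm out}$ is essentially their inequality with a shorter derivation. The lower bound on $V_{\rm in}$ starts from their eigenvalue comparison.

### 4.2 Why Theorem 3 needs a correction

Tsigler and Bartlett (2023) impose a small-ball condition such as (5) to bound the smallest eigenvalue of $G$. LT instead derive it from sub-gaussianity through their Lemma S14, which is taken from Corollary 2.8 of Zajkowski (2020). That lemma asserts that the norm of a sub-gaussian vector concentrates when the effective rank is large. Scale mixtures are the standard obstruction to such concentration, and they also refute the theorem itself.

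Let $d=1$, $p=n^2+1$, $\lambda_1=n$ and $\lambda_2=\dots=\lambda_p=1$. Take $\sigma>0$, $\theta^*=(\theta_1,0,\dots,0)^T$ with $\theta_1\ne0$, and
$$x_i=(\sqrt n\,\gamma_{i1},\ b_i\gamma_{i2},\dots,b_i\gamma_{ip})^T.$$
Here the $\gamma_{ij}$ are standard normal, $b_i$ equals $\sqrt\varepsilon$ or $\sqrt{2-\varepsilon}$ with equal probability, $0\le\varepsilon<1$, and all these variables are independent.

Given $b_i$, every unit linear form in $z_i$ is normal with variance at most 2, so $\sigma_x^2\le16/3$. Moreover $r_d(\Sigma)=n^2$ and $t=0$. Hence Assumptions 1, 3 and 4(ii) hold for large $n$, and the probability claimed by LT tends to one, uniformly in $\varepsilon$. Fix a large $n$ and set $\tau=0$ and $A_0=1$. Both parts of their theorem apply, because $s=\lambda_1$.

*The lower bounds fail.* Let $\varepsilon=0$. Each row has zero tail with probability $1/2$, which already contradicts their Lemma S14. With probability $1-2^{-n}$, some row is a nonzero multiple of $\theta^*$. Since $E(\hat\theta\mid X)$ is the projection of $\theta^*$ onto the row space of $X$, we then have $B_{\rm out}=0$. So $\mathrm{MSE}_{\rm out}=V_{\rm out}$ is finite and does not depend on $\theta_1$, whereas the claimed lower bounds diverge as $\theta_1\to\infty$.

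*The upper bound fails.* For $\varepsilon>0$, $X$ has rank $n$ almost surely, and $\Sigma\succeq I$ gives $V_{\rm out}\ge\sigma^2\mathrm{Tr}\{(XX^T)^{-1}\}$. With probability $1-(n+1)2^{-n}$, at least two rows have $b_i=\sqrt\varepsilon$. Keep the $\gamma_{ij}$ and the mixture labels fixed and let $\varepsilon\to0$. These two rows become parallel, so $V_{\rm out}\to\infty$. The claimed upper bound, whose constants are given in their Proposition 7, stays bounded.

## 5 Proofs of main results (Theorems 1–4)

### 5.1 Auxiliary bounds

Partition the columns of $X$ and put
$$U=n^{-1/2}X_{1:d}\Lambda^{-1/2},\qquad W=n^{-1/2}X_{(d+1):p},\qquad G=WW^T+\tau I,\qquad \xi=W\theta^*_{(d+1):p}.$$
Then $K=U\Lambda U^T+G$, as in the Introduction. We use the following properties of the design:
$$\tfrac34I\preceq U^TU\preceq\tfrac54I,\qquad \|\xi\|^2\le\tfrac54t^2, \tag{6}$$
$$\|W\|^2\lesssim\lambda_{d+1}+s,\qquad \|W\Gamma^{1/2}\|_F^2\asymp nq,\qquad \|WW^T\|_F^2\asymp n(q+s^2). \tag{7}$$
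Define
$$\rho=\tau+s+\lambda_{d+1},\qquad g=\mu_n(G),\qquad \omega=\min(1,\lambda_d/\rho).$$
Under (7) we have $\tau\le g\le\|G\|\lesssim\rho$.

**Proposition 1** (Algebraic bounds). *Suppose that (6) and (7) hold. The following are true for every $\tau\ge0$, where bounds involving $g$ are asserted when $g>0$:*
$$\sqrt{B_{\rm out}}\lesssim\frac\rho g(\rho\beta+t),\qquad \sqrt{B_{\rm in}}\lesssim\rho\beta+t, \tag{8}$$
$$\sqrt{B_{\rm out}}\gtrsim\min(g,\lambda_d)\Big(\beta-\frac{4t}{3g}\Big),\qquad \sqrt{B_{\rm in}}\gtrsim\tau\omega\Big(\beta-\frac{4t}{3\lambda_d}\Big), \tag{9}$$
$$\omega^2\frac dn+\frac q{\rho^2}\ \lesssim\ \frac{V_{\rm out}}{\sigma^2}\ \lesssim\ \frac{\rho^2}{g^2}\Big(\frac dn+\frac q{\rho^2}\Big), \tag{10}$$
$$\omega^2\frac dn+\frac{q+s^2}{\rho^2}\ \lesssim\ \frac{V_{\rm in}}{\sigma^2}\ \lesssim\ \frac{\rho^2}{g^2}\Big(\frac dn+\frac{q+s^2}{\rho^2}\Big). \tag{11}$$
*In addition, $V_{\rm in}\le\sigma^2$. (If $\sigma=0$, both variances vanish.)*

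**Proposition 2** (Bounds of random quantities). *Under Assumption 1, there is an event $\Omega$ satisfying (4) on which (6) and (7) hold. If Assumption 3 also holds, then $WW^T\succeq(s/4)I$ on $\Omega\cap\mathcal E$.*

### 5.2 Proof of Theorems 1 and 2

Assumption 2 gives $s\le C_1\lambda_{d+1}$, so $\rho\asymp\max(\tau,\lambda_{d+1})$. If $\tau\le\lambda_{d+1}/A_0$, then $\rho\asymp\lambda_{d+1}$ and $\omega\asymp1$. Part (i) of both theorems follows from (10) and (11).

Now let $\tau\ge\lambda_{d+1}/A_0$, so that $g\asymp\rho\asymp\tau$. Since $\sigma_x\ge1$ and $\sqrt{\delta_1}<2/A_0$, Assumption 4(i) gives $t\le\beta\lambda_{d+1}/(\sqrt2A_0)$. Hence
$$t\le\frac\beta{\sqrt2}\min(g,\lambda_d). \tag{12}$$
Both differences in (9) are therefore at least $\{1-4/(3\sqrt2)\}\beta\ge\beta/20$. By (8) and (9),
$$\beta^2\min(\tau,\lambda_d)^2\ \lesssim\ B_{\rm out},\,B_{\rm in}\ \lesssim\ \beta^2\tau^2 .$$
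This proves the bias bounds in (ii) and (iii). The variance bounds follow from (10) and (11), because $\omega\asymp1$ when $\tau\le A_0\lambda_d$. $\square$

### 5.3 Proof of Theorems 3 and 4

Assumption 3 gives $\lambda_{d+1}\le s$, so $\rho\asymp\tau+s$ and $q\le s^2$. In part (i) of either theorem $\omega\asymp1$, and in part (ii) $\rho\omega\asymp\lambda_d$. All variance lower bounds thus follow from (10) and (11). Assumption 4(ii) gives
$$t\le\frac{\beta}{\sqrt2}\min(s/4,\lambda_d).$$

For Theorem 3, either $\tau\ge s/4$ or $\mathcal E$ occurs. In both cases $g\ge\max(\tau,s/4)$, by Proposition 2 in the second. Hence $g\asymp\rho$ and (12) holds. Then (8) and (9) give $(\beta\rho\omega)^2\lesssim B_{\rm out}\lesssim(\beta\rho)^2$, and (10) gives the upper bound on $V_{\rm out}$.

For Theorem 4, the bounds on $B_{\rm in}$ in (8) and (9) do not involve $g$. They give $\kappa(\tau)(\beta\rho\omega)^2\lesssim B_{\rm in}\lesssim(\beta\rho)^2$. If $\tau\ge s/4$, then $g\asymp\rho$ and (11) gives the upper bound on $V_{\rm in}$. If $\tau<s/4$, then $V_{\rm in}\le\sigma^2\le2\sigma^2s^2/(\tau+s)^2$. $\square$

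## 6 Proofs of auxiliary results (Propositions 1–2)

### 6.1 Algebraic bounds

We may assume $\tau>0$, since the case $\tau=0$ follows by continuity. Put
$$H=\Lambda U^TK^{-1},\qquad N=\Gamma^{1/2}W^T,\qquad S=I-\tau K^{-1}=UH+WW^TK^{-1}.$$
We have $\|K^{-1}\|\le1/g$. By (7), $\|N\|\le\sqrt{\lambda_{d+1}}\|W\|\lesssim\rho$ and $\|N\|_F^2\asymp nq$.

Let $y=Y/\sqrt n$. By (2), the two blocks of $\Sigma^{1/2}\hat\theta$ are $Hy$ and $NK^{-1}y$, and $X\hat\theta/\sqrt n=Sy$. Given $X$, the vector $y$ has covariance $\sigma^2I/n$ and mean $U\Lambda v+\xi$, where $v=\Lambda^{-1/2}\theta^*_{1:d}$ has norm $\beta$. Define the dual vector and the spiked part of the bias by
$$\alpha=K^{-1}(U\Lambda v+\xi),\qquad \Delta=\Lambda(U^T\alpha-v).$$
Then
$$B_{\rm out}=\|\Delta\|^2+\|N\alpha-\Gamma^{1/2}\theta^*_{(d+1):p}\|^2,\qquad B_{\rm in}=\tau^2\|\alpha\|^2, \tag{13}$$
$$V_{\rm out}=\frac{\sigma^2}n\big(\|H\|_F^2+\|NK^{-1}\|_F^2\big),\qquad V_{\rm in}=\frac{\sigma^2}n\|S\|_F^2. \tag{14}$$

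Applying (3) to $U\Lambda v+\xi$ gives $U\Delta+G\alpha=\xi$. By (6), each of $\Delta$ and $\alpha$ therefore controls the other:
$$\|\Delta\|\le\tfrac43\big(t+\|G\|\|\alpha\|\big),\qquad g\|\alpha\|\le\sqrt{5/4}\,\big(t+\|\Delta\|\big). \tag{15}$$

**Upper bounds of the biases.** We represent the signal in the dual space, as in the source conditions of Tikhonov regularization (Engl et al., 1996). The vector $w=U(U^TU)^{-1}v$ satisfies $U^Tw=v$ and $\|w\|\lesssim\beta$. Since $U\Lambda v=(K-G)w$,
$$\alpha=w+K^{-1}(\xi-Gw),\qquad\text{so}\qquad \|\alpha\|\lesssim(\rho\beta+t)/g .$$
By (13) and (15), $\sqrt{B_{\rm out}}\lesssim t+\rho\|\alpha\|$ and $\sqrt{B_{\rm in}}\le g\|\alpha\|$. This proves (8).

**Lower bounds of the biases.** From $v=U^T\alpha-\Lambda^{-1}\Delta$,
$$\beta\le\sqrt{5/4}\,\|\alpha\|+\|\Delta\|/\lambda_d. \tag{16}$$
Eliminating either $\|\alpha\|$ or $\|\Delta\|$ from (16) by means of (15) gives, respectively,
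$$\beta-\frac{5t}{4g}\le\Big(\frac5{4g}+\frac1{\lambda_d}\Big)\|\Delta\|,\qquad \beta-\frac{4t}{3\lambda_d}\lesssim\Big(1+\frac\rho{\lambda_d}\Big)\|\alpha\|.$$
With (13), this proves (9).

**Upper bounds of the variances.** By (6) and (3),
$$\|H\|\lesssim\|UH\|=\|I-GK^{-1}\|\lesssim\rho/g.$$
As $H$ has $d$ rows, $\|H\|_F^2\lesssim d\rho^2/g^2$. Moreover,
$$\|NK^{-1}\|_F\le\|N\|_F/g,\qquad \|S\|_F\le\|U\|\|H\|_F+\|WW^T\|_F/g .$$
The upper bounds in (10) and (11) follow from (14) and (7). Also $0\preceq S\preceq I$, so $V_{\rm in}\le\sigma^2$.

**Lower bounds of the variances.** Transposing (3) and multiplying by any matrix $M$ with $n$ columns gives $M=MH^TU^T+MK^{-1}G$. Hence
$$\|M\|_F\lesssim\|M\|\,\|H\|_F+\rho\|MK^{-1}\|_F. \tag{17}$$
Take first $M=U^T$, for which $MK^{-1}=\Lambda^{-1}H$, and then $M=N$:
$$\sqrt d\lesssim(1+\rho/\lambda_d)\|H\|_F,\qquad \sqrt{nq}\lesssim\rho\big(\|H\|_F+\|NK^{-1}\|_F\big).$$
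With (14), this is the lower bound in (10).

The eigenvalues of $S$ are $\ell_i/(\ell_i+\tau)$, where $\ell_i=\mu_i(U\Lambda U^T+WW^T)$. Since $\ell_d\ge\frac34\lambda_d$ and $\ell_i\ge\mu_i(WW^T)$ for all $i$,
$$\|S\|_F^2\gtrsim d\omega^2,\qquad \|S\|_F^2\ge\|WW^T\|_F^2/\|G\|^2 .$$
With (14) and (7), this is the lower bound in (11). $\square$

### 6.2 Bounds of random quantities

The methods in this subsection are standard. We include them so that the proof rests only on the following facts (Vershynin, 2018, Sections 2.5, 2.7–2.8, 4.2 and 4.4). Here $C\ge1$ and $0<c\le1$ denote absolute constants.

- **(F1)** A centered random variable $\eta$ with sub-gaussian norm at most $k$ satisfies $Ee^\eta\le e^{Ck^2}$.
- **(F2)** The functional $\|\eta\|_{\psi_1}=\inf\{k>0:Ee^{|\eta|/k}\le2\}$ is a norm. If $\eta_1,\dots,\eta_n$ are i.i.d. with $\|\eta_i\|_{\psi_1}\le k$ and $0<a\le k$, then $P(|n^{-1}\sum_i\eta_i-E\eta_1|>a)\le2e^{-cna^2/k^2}$ (Bernstein's inequality).
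- **(F3)** There is a set $\mathcal N_k$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|M\|\le2\max_{u\in\mathcal N_k}|u^TMu|$ for every symmetric $k\times k$ matrix $M$.

**Sample averages.** Let $m=n/\sigma_x^4$. For $Q\succeq0$, the spectral decomposition and the triangle inequality give $\|z_i^TQz_i\|_{\psi_1}\le\sigma_x^2\mathrm{Tr}(Q)$. By (F2), after decreasing $c$,
$$P\Big\{\Big|\frac1n\sum_iz_i^TQz_i-\mathrm{Tr}(Q)\Big|>\frac18\mathrm{Tr}(Q)\Big\}\le2e^{-cm}. \tag{18}$$
The quantities $\|Uu\|^2$ for $u\in\mathcal N_d$, $\|\xi\|^2$, $\|W\Gamma^{1/2}\|_F^2$ and $\|W\|_F^2$ are averages of this form. Their means are $1$, $t^2$, $nq$ and $ns$. By (18) and (F3), outside an event of probability at most $2(9^d+3)e^{-cm}$, we have (6), $\|W\Gamma^{1/2}\|_F^2\asymp nq$ and $\|W\|_F^2\asymp ns$.

**The tail Gram matrix.** Let $\tilde z_i$ consist of the last $p-d$ components of $z_i$. For $u\in\mathbb R^n$ with $\|u\|\le1$, put $\zeta=\sum_iu_i\tilde z_i$. With $L=2C\sigma_x^2$, (F1) and the independence of the rows give
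$$Ee^{h^T\zeta}\le e^{L\|h\|^2/2}\quad\text{for all }h. \tag{19}$$
Following Hsu, Kakade and Zhang (2012), introduce an independent standard normal vector $\gamma$. For $0\preceq Q\preceq I$,
$$Ee^{\zeta^TQ\zeta/(4L)}=Ee^{\gamma^TQ^{1/2}\zeta/\sqrt{2L}}\le Ee^{\gamma^TQ\gamma/4}=\det(I-Q/2)^{-1/2}\le e^{\mathrm{Tr}(Q)/2}. \tag{20}$$

Take $D=\Gamma+sI$ and $Q=\Gamma D^{-1}$. Then $\mathrm{Tr}(Q)\le n$ and $u^TWD^{-1}W^Tu=\zeta^TQ\zeta/n$. By (20) and Markov's inequality, this quadratic form exceeds $16L$ with probability at most $e^{-7n/2}$. By (F3), outside an event of probability at most $9^ne^{-7n/2}\le e^{-n}$, we have $\|WD^{-1/2}\|^2\le32L$. Equivalently,
$$W^TW\preceq32L\,D.$$
This gives the first bound in (7).

For the last bound in (7), the preceding step shows that $T=\mathrm{Tr}(WDW^T)\asymp n(q+s^2)$. On one side,
$$\|WW^T\|_F^2=\mathrm{Tr}\{W(W^TW)W^T\}\le32L\,T.$$
On the other, by the Cauchy–Schwarz inequality,
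$$T=\mathrm{Tr}(\Gamma W^TW)+s\,\mathrm{Tr}(WW^T)\le(\sqrt{nq}+s\sqrt n)\,\|WW^T\|_F .$$
Together these complete (7).

**Off-diagonal entries.** This step uses Assumption 3 and is needed only for Theorem 3 with $\tau<s/4$. The estimate is a case of Lemma 23 in Tsigler and Bartlett (2023). We prove it by the usual decoupling argument, as in Rudelson and Vershynin (2013).

Let $R=\Gamma/\lambda_{d+1}$ and $r=\mathrm{Tr}(R)=r_d(\Sigma)$. For a unit vector $u$, put $F=\sum_{i\ne j}u_iu_j\tilde z_i^TR\tilde z_j$. If $J$ is a uniformly random subset of $\{1,\dots,n\}$ and $\zeta_J=\sum_{i\in J}u_i\tilde z_i$, then $F=4E_J(\zeta_J^TR\zeta_{J^c})$.

Let $a=\pm1/(256L^2)$. Apply Jensen's inequality, then (19) to $\zeta_{J^c}$ conditionally on $\zeta_J$, then (20) with $Q=32L^2a^2R^2\preceq I$:
$$Ee^{aF}\le E_JE\,e^{4a\zeta_J^TR\zeta_{J^c}}\le E_JE\,e^{8La^2\zeta_J^TR^2\zeta_J}\le e^{16L^2a^2r}.$$
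Hence $P(|F|>r/8)\le2e^{-r/(4096L^2)}\le2e^{-4n}$, because $r\ge8C_0^2\sigma_x^4n$ and $C_0$ is large.

The off-diagonal part of $WW^T$ has quadratic form $\lambda_{d+1}F/n$. By (F3), its norm is at most $s/4$ outside an event of probability at most $2\cdot9^ne^{-4n}\le e^{-n}$. On $\mathcal E$, the diagonal entries of $WW^T$ are at least $s/2$, and therefore $WW^T\succeq(s/4)I$.

**Total probability.** Let $\Omega$ be the complement of the union of the exceptional events above. It does not depend on $\tau$. Assumption 1 says that $4d<m/C_0^2$. For $C_0^2\ge2/c$,
$$P(\Omega^c)\le2(9^d+3)e^{-cm}+2e^{-n}\le e^{4d-cm}\le e^{-m/C_0^2},$$
which is (4). $\square$
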